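# On the Statistical Superiority of Biased Compressors Along Their Own Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual explanation of why Top-$k$ outperforms Rand-$k$ is statistical: it keeps about $2\log(d/k)$ times more of the energy of a Gaussian vector. However, the gradients a compressor meets are produced by its own earlier steps. We ask how much of the advantage survives this feedback, and show that the logarithm does not. Consider randomly rotated $L$-smooth problems in which half of the curvatures are of order $L$, solved with stepsize $1/L$ perturbed at random by one percent. The long-run energy gain is then bounded by an absolute constant, for all $d$, $k$ and condition numbers. On randomly rotated quadratics with one well separated small eigenvalue, Top-$k$ converges between $\pi/4$ and $\pi$ times as fast as Rand-$k$ at stepsize $1/L$, and $\pi/2$ times as fast for small stepsizes. Further, on every $C^2$ smooth strongly convex function and from almost every starting point, small steps drive the gradient to a *worst-case* input of Top-1, and likewise of scaled sign. Finally, we bound the gain under distributed error feedback.

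## 1 Introduction

Communication is a major cost of distributed learning, and sending only $k$ of the $d$ entries of each gradient is a common remedy. Sending the largest entries (Top-$k$) usually works better than sending random ones (Rand-$k$). Worst-case theory does not show this difference. Top-$k$ and unscaled Rand-$k$ both belong, with the same parameter $\delta=d/k$, to the class $\mathbb B^3(\delta)$ of Beznosikov et al. (2023), defined by
$$\mathbb E\|\mathcal C(g)-g\|^2\le(1-1/\delta)\|g\|^2 .$$

### 1.1 Compressed gradient descent

We consider the minimization of an $L$-smooth and $\mu$-strongly convex function $f:\mathbb R^d\to\mathbb R$ by the method
$$x^{t+1}=x^t-\eta\,\mathcal C(g^t),\qquad g^t:=\nabla f(x^t),\qquad 0<\eta\le 1/L. \tag{CGD}$$
The progress in one step is proportional, within a factor of two, to the retained energy $\|\mathcal C(g^t)\|^2$.

Beznosikov et al. (2023, Section 4) compare the energies retained by Top-$k$ and Rand-$k$ from vectors with i.i.d. entries. We call their ratio the *gain*. It is of order $\log^2d$ for exponential entries and $k=1$, and about $2\log(d/k)$ for Gaussian entries and $k\ll d$. In Section 6.4 they track the compression error on quadratics with randomly rotated Hessians.

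On such a problem the first gradient does look Gaussian. Later gradients, however, depend on the choices the compressor has made. This raises the question:

> *Does the statistical advantage of a biased compressor persist along the trajectory it generates?*

### 1.2 Contributions

**(a)** We prove a speed limit for CGD. It implies that the gain of Top-$k$ can be large only if the *error* $x^t-x^\star$ becomes nearly sparse (Theorem 4).

**(b)** For quadratics with an isolated smallest eigenvalue, we bound the rate from both sides. The rate is set by a *dual norm* of the corresponding eigenvector (Theorem 5).

**(c)** Our main results concern random problems. In the model of Beznosikov et al., with slightly randomized stepsizes, the long-run gain is $\mathcal O(1)$ (Theorem 8 and Corollary 9). With an isolated smallest eigenvalue and a constant stepsize, the speedup over Rand-$k$ is $\pi/2$ up to a factor $2/(2-\eta L)$ (Theorem 10).

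**(d)** For small stepsizes we identify the limiting shape of the gradient, with no statistical assumption on $f$ (Theorem 11). See Table 1.

**(e)** We bound the gain on the vectors that are compressed under error feedback (Theorem 12).

| Compressor | Worst case | Gaussian vector | Late gradients (Theorem 11) | Value setting the rate (Theorem 10) |
|---|---|---|---|---|
| Top-1 | $d$ | $\frac{d}{2\log d}$ | $d$ | $\frac2\pi d$ |
| Top-$k$, $k\ll d$ | $\frac dk$ | $\frac{d}{2k\log(d/k)}$ | $\ge\frac dk-\mathcal O(\frac L\mu)$ | $\frac2\pi\frac dk$ |
| Scaled sign | $d$ | $\frac\pi2$ | $d$ | $2\log d$ |

**Table 1:** Four values of the compression parameter $\delta$, for large $d$ and small stepsizes. The inequality is for quadratics with a Gaussian initial error. Top-1 and scaled sign exchange the factors $\pi/2$ and $2\log d$.

### 1.3 Related work

Distributional arguments for Top-$k$ also appear in Shi et al. (2019). Tight worst-case analyses, such as Berg Thomsen et al. (2026), treat a whole class of compressors and do not describe the inputs a given compressor receives.

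CGD with Top-1 is greedy coordinate descent. Nutini et al. (2015) guarantee its progress through strong convexity in the $\ell_1$-norm, and the lower bound on the rate in Theorem 5 is their argument. The closest result in the opposite direction is due to Stich et al. (2017, Theorem 2.2). They construct one quadratic and one starting point for which the gain of Top-1 never exceeds $4$. We show that a bounded gain is typical, for every $k$.

Several of our ideas have known antecedents. Hynd and Lindgren (2017) prove that the quotient $Q$ of Section 3 is monotone along the corresponding continuous-time flow for homogeneous functionals. Infinitesimal greedy steps equalize the *active* entries of a least-squares gradient (Efron et al., 2004). Theorem 11 instead fixes the stepsize, lets $t\to\infty$, and shows that no entry remains inactive. Akaike (1959) studied how steepest descent shapes its own gradients. We perturb stepsizes in the spirit of smoothed analysis (Spielman and Teng, 2004), and pull back null sets as in Lee et al. (2016).

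### 1.4 Basic notation and definitions

We write $\|\cdot\|$ for the Euclidean norm. We place the origin at $x^\star$, so $x^t$ is also the error. Let
$$\mathcal E(x):=2(f(x)-f(0)),\qquad \mathcal E_t:=\mathcal E(x^t),\qquad \kappa:=\frac L\mu,\qquad \theta:=\frac2{2-\eta L}\in(1,2].$$
A *rate* of CGD is any limit point of $\frac1T\log(\mathcal E_0/\mathcal E_T)$ as $T\to\infty$.

Rand-$k$ keeps $k$ uniformly random entries without rescaling. This is the same as running the unbiased version with stepsize $\eta k/d$. Its rates are defined using $\mathbb E\,\mathcal E_T$.

The *gain* of Top-$k$ along its trajectory is
$$G_T:=\frac{\mathbb E\sum_{t<T}a_t}{\mathbb E\sum_{t<T}b_t},\qquad a_t:=\frac{\|\mathcal C(g^t)\|^2}{\mathcal E_t},\qquad b_t:=\frac kd\,\frac{\|g^t\|^2}{\mathcal E_t},$$
where the expectations are over the stepsizes if these are random. Thus $G_T$ compares the relative progress of Top-$k$ with what Rand-$k$ would achieve at the same points.

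We measure the sparsity of a vector by
$$\sigma(x):=d\|x\|^2/\|x\|_1^2\in[1,d].$$
As $d\to\infty$, this tends to $\pi/2$ for i.i.d. standard Gaussian entries and to $2$ for exponential entries.

## 2 Greedy Compressors

### 2.1 Two norms attached to a compressor

**Definition 1.** Let $\mathcal W$ be a finite family of subspaces that together span $\mathbb R^d$. The associated *greedy compressor* returns the longest of the orthogonal projections $P_Wg$, $W\in\mathcal W$, with ties broken in a fixed order. We set
$$N(g):=\max_{W\in\mathcal W}\|P_Wg\|,\qquad \|x\|_*:=\max_{N(g)\le1}\langle g,x\rangle,\qquad \delta(g):=\frac{\|g\|^2}{N(g)^2},\qquad\delta:=\max_{g\ne0}\delta(g).$$

Here $N$ is a norm and $\|\cdot\|_*$ is its dual. Since $\|\mathcal C(g)-g\|^2=(1-1/\delta(g))\|g\|^2$, we have $\mathcal C\in\mathbb B^3(\delta)$.

**Lemma 2.** *For all $x$ and $g$,*
$$\|x\|\le\|x\|_*\le\sqrt\delta\,\|x\|,\qquad \|\mathcal C(g)\|_*=\|\mathcal C(g)\|=N(g),\qquad\langle\mathcal C(g),g\rangle=N(g)^2 .$$

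*Proof.* The first claim is dual to $\|g\|/\sqrt\delta\le N(g)\le\|g\|$. If $x\in W\in\mathcal W$, then $\langle g,x\rangle=\langle P_Wg,x\rangle\le N(g)\|x\|$, so $\|x\|_*=\|x\|$. The rest holds because $\mathcal C(g)$ is an orthogonal projection of $g$. ∎

### 2.2 Examples of greedy compressors

**(a) Top-$k$** corresponds to the $k$-dimensional coordinate subspaces. Here $\delta=d/k$, and $\|\cdot\|_*$ is the $k$-support norm (Argyriou et al., 2012). It satisfies
$$\|x\|_1/\sqrt k\le\|x\|_*\le\|x\|_1/\sqrt k+\|x\|. \tag{1}$$
For the first inequality, test against $\operatorname{sign}(x)$. For the second, sort the entries by decreasing magnitude and cut them into blocks of size $k$. Each block after the first has Euclidean norm at most $k^{-1/2}$ times the $\ell_1$-norm of its predecessor.

**(b) Codebook compressors** are those for which every $W$ is a line. One example is Top-1, with $N(g)=\|g\|_\infty$. Another is **scaled sign**, $\mathcal C(g)=\frac{\|g\|_1}{d}\operatorname{sign}(g)$ with signs in $\{\pm1\}$ (Karimireddy et al., 2019). It has $N(g)=\|g\|_1/\sqrt d$ and $\|x\|_*=\sqrt d\,\|x\|_\infty$. Both have $\delta=d$.

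## 3 Gradient Descent with Greedy Compression

### 3.1 A speed limit

A step moves the iterate by $\eta N(g^t)$ in the dual norm, and lowers $f$ by about $\eta N(g^t)^2$. Covering a given distance quickly therefore uses up a large amount of function value. To make this precise, let
$$Q_t:=\frac{\mathcal E_t}{\|x^t\|_*^2}\in\Big[\frac\mu\delta,\,L\Big],\qquad \Phi_t:=\frac{\|x^t\|_*^2}{\sqrt{\mathcal E_t}},$$
with $\Phi_t:=0$ if $x^t=0$. Note that $Q_t\Phi_t=\sqrt{\mathcal E_t}$.

**Lemma 3.** *For any greedy compressor, if $x^t\ne0$ then*
$$\mathcal E_{t+1}\le\mathcal E_t-\frac{2\eta}\theta N(g^t)^2,\qquad\Phi_{t+1}\ge(1-\theta\eta Q_t)\,\Phi_t. \tag{2}$$

*Proof.* The first inequality follows from smoothness and Lemma 2. It gives
$$\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}\ge\frac{\eta N(g^t)^2}{\theta\sqrt{\mathcal E_t}} .$$
Also $\|x^t\|_*\le\|x^{t+1}\|_*+\eta N(g^t)$. The inequality $\frac{(u+v)^2}{a+b}\le\frac{u^2}a+\frac{v^2}b$, with the first term omitted if $u=a=0$, now yields
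$$\Phi_t\le\Phi_{t+1}+\frac{\eta^2N(g^t)^2}{\sqrt{\mathcal E_t}-\sqrt{\mathcal E_{t+1}}}\le\Phi_{t+1}+\theta\eta\sqrt{\mathcal E_t}.\qquad∎$$

Consequently, if $\theta\eta Q_t<1$ for all $t<T$, then
$$\log\frac{\mathcal E_0}{\mathcal E_T}\le2\log\frac{Q_0}{Q_T}+\sum_{t<T}\frac{2\theta\eta Q_t}{1-\theta\eta Q_t}. \tag{3}$$

**Theorem 4.** *Let $f$ be quadratic and let $\mathcal C$ be Top-$k$. If $\sigma(x^t)\le s<\frac d{2k}$ for all $t<T$, then*
$$G_T\le\frac{\theta^2s}{1-2sk/d}+\frac{\theta d\log(\kappa s)}{\eta\mu kT}.$$

Suppose that $k\ll d$ and the errors stay as dense as a Gaussian vector. Then the long-run gain is at most about $2\pi$, so the gradients cannot remain Gaussian as well.

### 3.2 Complexity theory

Under a spectral gap, a condition on the starting point is enough.

**Theorem 5.** *Let $\mathcal C$ be greedy and $f(x)=\frac12\langle Ax,x\rangle$, where $A$ has eigenvalues $\mu<\lambda_2\le\dots\le L$. Let $v$ be a unit eigenvector for $\mu$. Assume*
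$$\gamma:=\frac{\delta}{\|v\|_*^2}\,\frac\mu{\lambda_2}\le\frac1{200},\qquad Q_0\le\frac{\lambda_2}{10\delta}.$$
*Then every rate of CGD satisfies*
$$\boxed{\frac1{\theta(1+\gamma)}\cdot\frac{2\eta\mu}{\|v\|_*^2}\ \le\ \text{rate}\ \le\ \theta(1+50\gamma)\cdot\frac{2\eta\mu}{\|v\|_*^2}}$$

Uncompressed gradient descent has rate about $2\eta\mu$. Hence compression slows the method by the factor $\|v\|_*^2$.

## 4 Loss of Superiority Under Statistical Assumptions

We now place the statistical assumption on the problem, and let CGD generate the gradients.

### 4.1 Top-$k$ vs Rand-$k$: the gain

**Definition 6.** A vector $x$ is *$c$-spread* if at least $cd$ of its entries satisfy $|x_j|\ge c\|x\|/\sqrt d$. The function $f$ is *$(\lambda,c)$-spread* if every $x$ with $\mathcal E(x)\le\lambda\|x\|^2$ is $c$-spread.

Random rotations produce this property, a phenomenon going back to Kashin (1977).

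**Lemma 7.** *There is an absolute constant $c_0>0$ such that the following holds. Suppose $2(h(z)-h(0))\ge\Lambda\|Pz\|^2$ for all $z$, where $\Lambda>0$ and $P$ is an orthogonal projection of rank at least $d/2$. Let $U$ be a Haar-distributed orthogonal matrix. Then $f(x)=h(Ux)$ is $(\Lambda/9,c_0)$-spread with probability at least $1-2e^{-c_0d}$.*

**Theorem 8 (Bounded gain).** *Let $f$ be $(\lambda,c)$-spread, and let $x^0$ have at least $cd$ nonzero entries. Run CGD with Top-$k$ and independent stepsizes uniform on $[(1-\rho)\eta,\eta]$, where $\eta\le1/L$ and $0<\rho\le\frac12$. Put $B:=2\log(4e/\rho)$. Then for all $T\ge1$,*
$$\boxed{G_T\le\frac{64B^2}{c^4}+\frac{32B}{c\eta\lambda}+\frac{4d\Delta}{\eta\mu kT}}\qquad\text{and}\qquad\mathbb E\log\frac{\mathcal E_0}{\mathcal E_T}\le\Delta+\frac{2B}c\cdot\frac{kT}d .$$
*Here $\Delta<\infty$ depends only on $f$, $c$ and $x^0$. If $x^0$ is $c$-spread, then $\Delta\le\log(\kappa/c^3)$.*

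The function $f$ need not be quadratic. For the random quadratics of Beznosikov et al. we obtain the following.

**Corollary 9.** *Let $f$ be a quadratic with Hessian $U^\top DU$, where $U$ is Haar-distributed and $D$ is diagonal with i.i.d. entries uniform on $(1,\kappa_0)$, independent of $U$. Let $L=\max_jD_{jj}$, $\eta=1/L$ and $\rho=0.01$. With probability $1-\mathcal O(e^{-\Omega(d)})$, for every $k$ and every $x^0$ with no zero entry,*
$$\limsup_{T\to\infty}G_T\le C,$$
*where the constant $C$ does not depend on $d$, $k$, $\kappa_0$ or $x^0$.*

Three comments are in order. First, for bounded $\kappa$, the second inequality of Theorem 8 shows that the worst-case complexity $\mathcal O(\frac dk\log\frac1\epsilon)$ has the right order on typical problems. Second, our constant $C$ is large, so the corollary concerns growth with the dimension. Third, Theorem 8 cannot hold for all spread functions without perturbing the stepsize.

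**Example 1.** Let $f(x)=\frac L2\|x\|^2$, which is $(L/2,1)$-spread. Take $x^0=(1,\dots,1)$, $k=1$ and the exact stepsize $1/L$. Each step zeroes one entry, so $a_t=L/(d-t)$ and $b_t=L/d$. Hence $G_d\ge\log d$.

We do not know whether Corollary 9 itself holds with $\rho=0$.

### 4.2 Top-$k$ vs Rand-$k$: the speedup

The next result uses a constant stepsize and compares each method on its own trajectory.

**Theorem 10.** *Let $f$ be a quadratic with Haar-distributed eigenvectors and eigenvalues $\mu<\lambda_2\le\dots\le L$. Let the initial gradient be nonzero and independent of the eigenvectors. The following hold with probability tending to one as $d\to\infty$.*

*(i) If $k=o(d)$ and $\lambda_2/\mu\gg\sqrt d$, then*
$$\boxed{\frac\pi{2\theta}-o(1)\ \le\ \frac{\text{rate of Top-}k}{\text{rate of Rand-}k}\ \le\ \frac{\pi\theta}2+o(1)}$$

*(ii) If $\lambda_2/\mu\gg d$, then every rate of scaled sign is within a factor $\theta+o(1)$ of $\dfrac{2\eta\mu}{2\log d}$.*

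The interval in (i) is $[\pi/4,\pi]$ at $\eta=1/L$, and shrinks to $\pi/2$ as $\eta L\to0$.

## 5 Small Stepsizes

For small stepsizes we can describe every late gradient.

**Theorem 11.** *Let $f$ be twice differentiable at $x^\star$, and let $\lambda_1$ be the smallest eigenvalue of the Hessian there. For every $\varepsilon>0$ there is $\eta_0=\eta_0(f,\mathcal C,\varepsilon)>0$ such that the following hold for each $\eta\le\eta_0$ and Lebesgue-almost every $x^0$.*

*(i) If $\mathcal C$ is a codebook compressor, then $g^t/N(g^t)$ eventually stays within $\varepsilon$ of one vertex of the polytope $\{N\le1\}$. For Top-1 and for scaled sign,*
$$\boxed{\delta(g^t)\ge d-\varepsilon\quad\text{for all large }t}$$

*(ii) If $\mathcal C$ is Top-$k$, there is $R>0$ such that every rate lies in $[2\eta(R-\varepsilon),2\eta(R+\varepsilon)]$ and, for all large $t$,*
$$\delta(g^t)\ge\frac dk\Big(1-\frac R{\lambda_1}\Big)-\varepsilon .$$

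*(iii) If $\mathcal C$ is Top-$k$ and $f$ is quadratic, then $\delta(g^t)\ge\frac dk-\kappa\,\sigma(x^0)-\varepsilon$ for all large $t$.*

Thus Top-1 equalizes the magnitudes of all entries, while scaled sign concentrates the gradient on one entry. Part (ii) says that if Top-$k$ is, say, ten times slower than uncompressed gradient descent, then its gain is at most about $10/9$. Our proof gives no explicit value of $\eta_0$.

Top-$k$ can still be much faster than Rand-$k$. Take Top-1 in Theorem 5 with $v$ a coordinate vector. Then $\|v\|_*=1$ and the speedup is of order $d$, although by Theorem 11 the gain is close to $1$ for small stepsizes. The speedup comes from the sparsity of the slow direction, which the retained energy does not reveal.

## 6 Distributed Setting

Under error feedback (Beznosikov et al., 2023, Algorithm 1), a worker with local gradients $g^t$ sends $\mathcal C(p^t)$, where
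$$p^t=e^t+\eta g^t,\qquad e^{t+1}=p^t-\mathcal C(p^t),\qquad e^0=0 .$$

**Theorem 12.** *Let $\mathcal C$ be Top-$k$, let $w\neq0$, and let $0\le\varepsilon<\sigma(w)^{-1/2}$. Let $(g^t)$ be any bounded sequence with $\limsup_T\frac1T\sum_{t<T}\|g^t-w\|^2\le\varepsilon^2\|w\|^2$. Then*
$$\limsup_{T\to\infty}\frac{\sum_{t<T}\|\mathcal C(p^t)\|^2}{\sum_{t<T}\frac kd\|p^t\|^2}\le4\sigma(w)\left(\frac{1+\varepsilon}{1-\varepsilon\sqrt{\sigma(w)}}\right)^2 .$$

For heterogeneous data and exact local gradients, take $w=\nabla f_i(x^\star)$. The hypothesis holds whenever the iterates settle within $\varepsilon\|w\|/L$ of $x^\star$. For small $\varepsilon$, the bound is about $2\pi$ if $w$ is Gaussian. It is about $8$ if $w$ is exponential, where the i.i.d. calculation for Top-1 predicts order $\log^2d$.

None of our results covers gradients dominated by fresh minibatch noise.

# Appendix

## A Basic Facts and Inequalities

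### A.1 Smoothness and strong convexity

With $g=\nabla f(x)$,
$$\mu\|x\|^2\le\mathcal E(x)\le L\|x\|^2,\qquad\mu\,\mathcal E(x)\le\|g\|^2\le L\,\mathcal E(x),\qquad\frac{\mathcal E(x)}{\|x\|^2}\le\frac{4\|g\|^2}{\mathcal E(x)}. \tag{4}$$
The last inequality follows from $\mathcal E(x)\le2\langle g,x\rangle$. For quadratics $\mathcal E(x)=\langle g,x\rangle$, so the factor $4$ can be dropped. By (4), $b_t\ge\mu k/d$ and $a_t\le L$.

### A.2 Random projections

There is an absolute $c_0\in(0,\frac1{10}]$ with the following property. If $P$ is an orthogonal projection of rank at least $d/2$ and $U$ is Haar-distributed, then with probability at least $1-2e^{-c_0d}$,
$$\|PUx\|\ge\tfrac12\|x\|\quad\text{for all }x\text{ with at most }c_0d\text{ nonzero entries}. \tag{5}$$
This is the lower half of the restricted isometry property with constant $\frac12$ (Baraniuk et al., 2008, Theorem 5.2). The concentration hypothesis of that theorem holds for rescaled random projections by Dasgupta and Gupta (2003, Lemma 2.2).

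## B Proofs for Section 3

### B.1 Proof of Theorem 4

By (1), $Q_t\le\frac{sk}d\,\mathcal E_t/\|x^t\|^2$ for $t<T$. By (4), this gives
$$Q_t\le sb_t,\qquad\theta\eta Q_t\le 2sk/d<1,\qquad Q_0/Q_T\le\kappa s .$$
Combining (2) and (3),
$$\frac{2\eta}\theta\sum_{t<T}a_t\le\log\frac{\mathcal E_0}{\mathcal E_T}\le2\log(\kappa s)+\frac{2\theta\eta s}{1-2sk/d}\sum_{t<T}b_t .$$
Divide by $\frac{2\eta}\theta\sum_{t<T}b_t$ and use $b_t\ge\mu k/d$. ∎

### B.2 Proof of Theorem 5

Let $\nu:=\|v\|_*$ and $N_t:=N(g^t)$. Write $x^t=\alpha_tv+w^t$ with $w^t\perp v$, and set
$$p_t:=\frac{\langle Aw^t,w^t\rangle}{\mathcal E_t},\qquad q_t:=\frac{\nu^2Q_t}\mu .$$
Then $\alpha_t^2=(1-p_t)\mathcal E_t/\mu$ and $\|w^t\|_*^2\le\delta p_t\mathcal E_t/\lambda_2=\gamma p_t\nu^2\mathcal E_t/\mu$. The triangle inequality gives
$$\sqrt{1-p_t}-\sqrt{\gamma p_t}\le q_t^{-1/2}\le\sqrt{1-p_t}+\sqrt{\gamma p_t}\le\sqrt{1+\gamma}. \tag{6}$$

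*Lower bound.* We have $\mathcal E_t=\langle g^t,x^t\rangle\le N_t\|x^t\|_*$. Hence $N_t^2/\mathcal E_t\ge Q_t\ge\mu/((1+\gamma)\nu^2)$, and the first inequality in (2) gives the claim.

*Upper bound.* From $N_t^2\ge\|Aw^t\|^2/\delta\ge\lambda_2p_t\mathcal E_t/\delta$ and $\eta\lambda_2\le1\le\delta$ we get
$$p_t\le\gamma q_t\,\frac{N_t^2}{\mathcal E_tQ_t},\qquad\eta Q_t\le\gamma q_t. \tag{7}$$
Suppose $\gamma q_t\le\frac1{10}$, which holds at $t=0$ by assumption. Then $\theta\eta Q_t\le\frac15$. By (2) and $\theta\le2$, we have $x^{t+1}\neq0$ and
$$\frac{Q_{t+1}}{Q_t}=\sqrt{\frac{\mathcal E_{t+1}}{\mathcal E_t}}\,\frac{\Phi_t}{\Phi_{t+1}}\le\frac{1-\eta N_t^2/(2\mathcal E_t)}{1-2\eta Q_t}. \tag{8}$$

- **Case $N_t^2\ge5\mathcal E_tQ_t$.** Then (8) gives $q_{t+1}/q_t\le1-\eta Q_t/2\le1-\eta\mu/(2\delta)$.
- **Case $N_t^2<5\mathcal E_tQ_t$.** Then $p_t\le5\gamma q_t\le\frac12$ by (7). By (6), $q_t\le2/(1-\sqrt\gamma)^2<2.4$, and so $p_t\le12\gamma$. Using (6) again, $q_t\le(1-16\gamma)^{-2}\le1+37\gamma$. By (7) and (8),
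$$q_{t+1}\le\frac{q_t}{1-2\gamma q_t}\le1+40\gamma .$$

In both cases $\gamma q_{t+1}\le\frac1{10}$, so the argument applies at all times. Since $q_t$ is bounded away from zero, the second case occurs at some time. From then on $q_t\le1+40\gamma$ and $\theta\eta Q_t\le2.4\gamma$. By (3), every rate is at most
$$\frac{2\theta\eta\mu}{\nu^2}\cdot\frac{1+40\gamma}{1-2.4\gamma}\le\theta(1+50\gamma)\frac{2\eta\mu}{\nu^2}.\qquad∎$$

## C Proofs for Section 4

### C.1 Proof of Lemma 7

Assume (5), and let $x$ be a unit vector that is not $c_0$-spread. Write $x=x'+x''$, where $x'$ holds the entries of magnitude at least $c_0/\sqrt d$. Then $x'$ has fewer than $c_0d$ nonzero entries and $\|x''\|\le c_0$. Hence $\|PUx\|\ge\frac{1-c_0}2-c_0>\frac13$, and $\mathcal E(x)>\Lambda/9$. ∎

### C.2 Proof of Theorem 8

We first show that a randomized step rarely lands very close to zero. Let $\log^+:=\max\{\log,0\}$.

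**Lemma 13.** *If $\zeta$ is uniform on $[1-\rho,1]$, then for all $u\in\mathbb R$,*
$$\mathbb E\log^+\frac1{|1-u\zeta|}\le B\min\{1,|u|\}.$$

*Proof.* If $|u|\le\frac12$, the integrand is at most $-\log(1-|u|)\le2|u|$. Otherwise $1-u\zeta$ is uniform on an interval of length at least $\rho/2$. The function $\log^+(1/|y|)$ is nonincreasing in $|y|$. Its average over that interval is therefore at most its average over $[-\rho/4,\rho/4]$, which is $B/2$. ∎

Let $m:=\lceil cd\rceil$ and define the potential
$$\Psi(x):=\max_{|J|=m}\frac1m\sum_{j\in J}\log|x_j|,\qquad\Delta:=\log\frac{\mathcal E_0}{\mu m}-2\Psi(x^0).$$
If $x^0$ is $c$-spread, then $e^{2\Psi(x^0)}\ge c^2\|x^0\|^2/d$, so $\Delta\le\log(\kappa/c^3)$.

Let $J_t$ index the $m$ entries of $x^t$ of largest magnitude. Let $S_t$ be the set chosen by Top-$k$, and let $\eta_t$ be the stepsize. Almost surely the entries in $J_t$ remain nonzero after the step. Using $J_t$ as a candidate in $\Psi(x^{t+1})$,
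$$\Psi(x^t)-\Psi(x^{t+1})\le\ell_t:=\frac1m\sum_{j\in J_t\cap S_t}\log^+\frac1{|1-\eta_tg_j^t/x_j^t|}.$$
By the AM–GM inequality, $\mathcal E_T\ge\mu\|x^T\|^2\ge\mu m\,e^{2\Psi(x^T)}$. Since $\eta_t\ge\eta/2$, (2) gives $\mathcal E_{t+1}\le(1-\eta a_t/2)\mathcal E_t$. Therefore
$$\frac\eta2\sum_{t<T}a_t\le\log\frac{\mathcal E_0}{\mathcal E_T}\le\Delta+2\sum_{t<T}\ell_t. \tag{9}$$
By Lemma 13,
$$\mathbb E[\ell_t\mid x^t]\le\frac B{cd}\sum_{j\in J_t\cap S_t}\min\Big\{1,\frac{\eta|g_j^t|}{|x_j^t|}\Big\}\le\frac{Bk}{cd}. \tag{10}$$
Together with (9), this proves the second claim of the theorem.

For the first claim, note that $\frac kd\,\mathcal E_t/\|x^t\|^2\le4b_t$ by (4).

- **Case $\mathcal E_t>\lambda\|x^t\|^2$.** Then $k/d\le4b_t/\lambda$, and (10) gives $2\,\mathbb E[\ell_t\mid x^t]\le8Bb_t/(c\lambda)$.
- **Case $\mathcal E_t\le\lambda\|x^t\|^2$.** Then $x^t$ is $c$-spread, so $|x_j^t|\ge c\|x^t\|/\sqrt d$ on $J_t$. Also $\sum_{j\in S_t}|g_j^t|\le\sqrt k\,N(g^t)$. The first inequality in (10) gives
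$$2\,\mathbb E[\ell_t\mid x^t]\le\frac{2B\eta}{c^2}\sqrt{\frac kd}\,\frac{N(g^t)}{\|x^t\|}\le\frac{4B\eta}{c^2}\sqrt{a_tb_t}\le\frac\eta4a_t+\frac{16B^2\eta}{c^4}b_t .$$

Taking expectations in (9), we obtain
$$\frac\eta4\,\mathbb E\sum_{t<T}a_t\le\Delta+\Big(\frac{16B^2\eta}{c^4}+\frac{8B}{c\lambda}\Big)\mathbb E\sum_{t<T}b_t .$$
The claim follows from $b_t\ge\mu k/d$. ∎

### C.3 Proof of Corollary 9

Each $D_{jj}$ exceeds $\kappa_0/3\ge L/3$ with probability at least $\frac23$. By Hoeffding's inequality, at least half of them do so with probability $1-e^{-\Omega(d)}$. Conditionally on $D$, Lemma 7 applies with $\Lambda=L/3$. Now use Theorem 8 with $c=c_0$ and $\eta\lambda=\frac1{27}$. ∎

### C.4 Proof of Theorem 10

We use the notation of Appendix B.2. All limits are in probability.

*The dual norms.* The vector $v$ is uniform on the sphere. Hence $\|v\|_1^2/d\to2/\pi$ and $d\|v\|_\infty^2/(2\log d)\to1$. For Top-$k$ with $k=o(d)$, (1) gives $\nu^2=(\frac2\pi+o(1))\frac dk$. For scaled sign, $\nu^2=(2+o(1))\log d$.

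*The hypotheses of Theorem 5.* We have $\delta/\nu^2\to\pi/2$ in (i) and $\delta/\nu^2\le d$ in (ii). In both cases $\gamma\to0$ and $\gamma d\mu/\lambda_2\to0$.

Normalize $\|g^0\|=1$. Then $\mu\alpha_0=\langle v,g^0\rangle$ and $\langle Aw^0,w^0\rangle\le1/\lambda_2$, so
$$\omega:=\frac{p_0}{1-p_0}\le\frac\mu{\lambda_2\langle v,g^0\rangle^2}.$$
Since $\sqrt d\,\langle v,g^0\rangle$ is asymptotically standard Gaussian, $\gamma\omega\to0$. By (6),
$$\frac{\delta Q_0}{\lambda_2}=\gamma q_0\le\frac{\gamma(1+\omega)}{(1-\sqrt{\gamma\omega})^2}\to0 .$$
So Theorem 5 applies, which proves (ii). For (i), it remains to show that every rate of Rand-$k$ is $(1+o(1))\,2\eta\mu k/d$.

*The rate of Rand-$k$.* We have $\mathbb E\alpha_T=(1-\eta\mu k/d)^T\alpha_0$ and $\mathbb E\,\mathcal E_T\ge\mu(\mathbb E\alpha_T)^2$. So every rate is at most $-2\log(1-\eta\mu k/d)$.

Conversely, conditionally on $x^t$,
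$$\mathbb E\alpha_{t+1}^2\le\Big(1-2\eta\mu\frac kd\Big)\alpha_t^2+\eta^2\frac kd\|g^t\|^2,\qquad\mathbb E\,\mathcal E_{t+1}\le\mathcal E_t-\eta\frac kd\|g^t\|^2 .$$
Let $\beta:=2\eta\mu$ and $V_t:=\mu\alpha_t^2+\beta\mathcal E_t$. For large $d$ we have $\lambda_2\ge4\mu$, so $\|g^t\|^2\ge4\mu\langle Aw^t,w^t\rangle$. Therefore
$$\mathbb EV_{t+1}\le V_t-2\eta\mu\frac kd\big(\mu\alpha_t^2+\beta\langle Aw^t,w^t\rangle\big)\le\Big(1-\frac{2\eta\mu k}{(1+\beta)d}\Big)V_t .$$
Since $\eta\mu\le\mu/\lambda_2\to0$, the two bounds match. ∎

## D Proofs for Section 5

Let $A:=\nabla^2f(0)$. On the sphere $\{\|z\|_*=1\}$ define
$$Q(z):=\langle Az,z\rangle,\qquad n(z):=N(Az)\ge Q(z).$$
Let $K:=\{z:n(z)=Q(z)\}$ and $K_R:=\{z\in K:Q(z)=R\}$. We call the elements of $Q(K)$ *critical values*. Constants in $\mathcal O(\cdot)$ depend only on $f$ and $\mathcal C$.

### D.1 The critical set

Call $W\in\mathcal W$ *active* at $z$ if $\|P_WAz\|=n(z)$. Let $z\in K_R$ and $g:=Az$. Then $\|z\|_*=1$ and $\langle g,z\rangle=N(g)=R$, so $z$ is a subgradient of $N$ at $g$. By the formula for the subdifferential of a maximum,
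$$Rz=\sum_W\omega_WP_Wg \tag{11}$$
for some probability vector $(\omega_W)$ on the active subspaces.

**Lemma 14.** *For a codebook compressor, $K$ is finite. For Top-$k$, there are finitely many critical values, and $K_R$ is finite when $R<\lambda_1$.*

*Proof.* For a codebook compressor, span each active line by the unit vector $u$ with $\langle u,g\rangle=R$. By (11), $z/R$ lies in the span of these vectors, and it satisfies $\langle u,Az/R\rangle=1$ for each of them. Since $A$ is positive definite, the set of these vectors determines $z/R$, and hence $z$. There are finitely many such sets.

For Top-$k$, let $\tau$ be the $k$-th largest magnitude in $g$, and let
$$I_>:=\{j:|g_j|>\tau\},\qquad I_=:=\{j:|g_j|=\tau\},\qquad I:=I_>\cup I_=,\qquad k':=k-|I_>|\ge1 .$$
Let $s$ be supported on $I_=$, with $s_j\in\{\pm1\}$ and $g_j=\tau s_j$ there. The active subspaces correspond to the $k$-sets $S$ with $I_>\subseteq S\subseteq I$. So (11) gives
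$$Rz_j=g_j\ \ (j\in I_>),\qquad R\langle s,z\rangle=k'\tau,\qquad z_j=0\ \ (j\notin I). \tag{12}$$

Let $H$ be the matrix with rows indexed by $I$ whose columns are the coordinate vectors of $I_>$ and the vector $s/\sqrt{k'}$. Put $y:=(g_{I_>},\sqrt{k'}\tau)\ne0$. Then $A_{II}z_I=g_I=Hy$ and $H^\top z_I=y/R$. Thus $y$ is an eigenvector of $Z:=H^\top A_{II}^{-1}H$ with eigenvalue $1/R$. There are finitely many choices of $(I_>,I_=,s)$, hence finitely many critical values.

Deleting the last row and column of $Z$ leaves a principal submatrix of $A_{II}^{-1}$, whose eigenvalues are at most $1/\lambda_1$. By Cauchy interlacing, any eigenvalue of $Z$ above $1/\lambda_1$ is simple. So for $R<\lambda_1$, each choice of $(I_>,I_=,s)$ determines $z$ up to sign. ∎

### D.2 The iterates approach the critical set

Let $\eta<1/L$ and $x^0\ne0$. Then $\|x^{t+1}\|\ge(1-\eta L)\|x^t\|>0$, and $x^t\to0$ by (2). Put $z^t:=x^t/\|x^t\|_*$. Choose $t_0$ such that
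$$\big\|g^t/\|x^t\|_*-Az^t\big\|\le\eta\qquad\text{for all }t\ge t_0, \tag{13}$$
with $t_0=0$ if $f$ is quadratic. From now on $t\ge t_0$.

By Lemma 2, the vector $u:=\mathcal C(g^t)/\|x^t\|_*$ satisfies $\langle Az^t,u\rangle=n(z^t)^2+\mathcal O(\eta)$ and $\|u\|_*=n(z^t)+\mathcal O(\eta)$. Hence
$$\frac{\langle Ax^{t+1},x^{t+1}\rangle}{\langle Ax^t,x^t\rangle}=1-2\eta\frac{n(z^t)^2}{Q(z^t)}+\mathcal O(\eta^2). \tag{14}$$
Moreover, $z^{t+1}=(z^t-\eta u)/\|z^t-\eta u\|_*$, and the denominator is within $\eta\|u\|_*$ of $1$. So there is a constant $M$ such that, for small $\eta$,
$$Q(z^{t+1})\le Q(z^t)-2\eta\,n(z^t)\big(n(z^t)-Q(z^t)\big)+M\eta^2,\qquad\|z^{t+1}-z^t\|\le M\eta. \tag{15}$$

**Lemma 15.** *Suppose there are finitely many critical values, and let $r>0$. For all sufficiently small $\eta$ and every $x^0\ne0$, there is a critical value $R\le Q(z^{t_0})+r$ such that $\operatorname{dist}(z^t,K_R)<r$ for all large $t$.*

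*Proof.* By (15) and compactness, for each $r'>0$ there is $c(r')>0$ with the following property. For small $\eta$, any step starting at distance at least $r'$ from $K$ lowers $Q$ by at least $c(r')\eta$. Since $Q>0$, the set $K$ is nonempty and the trajectory comes within $r'$ of it infinitely often.

Let $\Gamma$ be the least gap between critical values, or $1$ if there is only one. Decreasing $r$, assume that $Q$ varies by at most $\Gamma/4$ over distance $r$. If $\operatorname{dist}(z^t,K)\ge r$, then at least $r/(2M\eta)$ consecutive steps start at distance at least $r/2$ from $K$. Together they lower $Q$ by at least
$$a:=\frac{c(r/2)\,r}{2M},$$
which does not depend on $\eta$.

Put $b:=\min\{a/4,\Gamma/4,r\}$. Choose $r'$ so that $Q$ is within $b$ of a critical value on the $r'$-neighborhood of $K$. For small $\eta$, a step can raise $Q$ only if it starts in this neighborhood, and then by at most $b$.

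For any critical value $R$, the inequality $Q(z^t)\le R+2b$ is preserved. Indeed, suppose it holds and the next step raises $Q$. Then $Q(z^t)$ is within $b$ of a critical value $R'\le R+3b$. This forces $R'\le R$, so $Q(z^{t+1})\le R+2b$.

Let $R$ be the least critical value for which $Q(z^t)\le R+2b$ holds at some time. We claim that $Q(z^t)\ge R-b$ for all $t\ge t_0$. Let $t'\ge t$ be the next visit to the $r'$-neighborhood of $K$. Then $Q(z^t)\ge Q(z^{t'})$, and $Q(z^{t'})$ is within $b$ of a critical value. By minimality that value is at least $R$, which proves the claim. In particular, $R\le Q(z^{t_0})+r$.

Thus $Q(z^t)$ eventually stays in an interval of length $3b<a$. This forces $\operatorname{dist}(z^t,K)<r$ for all large $t$. The value of $Q$ at a nearest point of $K$ is within $\Gamma/4+2b<\Gamma$ of $R$, so that point lies in $K_R$. ∎

### D.3 The active subspaces span $\mathbb R^d$

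**Lemma 16.** *In Lemma 15, let $r$ and then $\eta$ be sufficiently small. For almost every $x^0$ the following holds. If $K_R$ is finite, then $z^t$ eventually stays within $r$ of a single point $z\in K_R$, and the subspaces active at $z$ span $\mathbb R^d$.*

*Proof.* The union of the finite sets $K_R$ is finite, and steps have length at most $M\eta$. So for small $r$ and $\eta$, the trajectory eventually stays near one point $z$. By (13) and continuity, the compressor then uses only subspaces active at $z$. Let $V$ be their sum. Since $x^t\to0$, for large $t$ we have
$$x^t=\eta\sum_{t'\ge t}\mathcal C(g^{t'})\in V .$$

Each step applies one of the maps $F_W(x):=x-\eta P_W\nabla f(x)$. These satisfy $\|F_W(x)-F_W(y)\|\ge(1-\eta L)\|x-y\|$. Their inverses are therefore Lipschitz, and preimages of null sets are null. There are countably many finite compositions of these maps and finitely many possible $V$. Hence the starting points for which $V\ne\mathbb R^d$ form a null set. ∎

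### D.4 Proof of Theorem 11

Apply Lemmas 14–16 with $r$ and $\eta$ small in terms of $f$, $\mathcal C$ and $\varepsilon$. When $K_R$ is finite, let $g:=Az$ for the point $z$ of Lemma 16. By (13), $g^t/N(g^t)=g/R+\mathcal O(r+\eta)$ for large $t$. By continuity, it suffices to examine $g$.

**(i)** The normals of the constraints of $\{N\le1\}$ that are tight at $g/R$ span $\mathbb R^d$. So $g/R$ is a vertex. The vertices are sign vectors for Top-1 and multiples of coordinate vectors for scaled sign. In both cases $\delta(g)=d$.

**(ii)** Within distance $r$ of $K_R$ we have $n^2/Q=R+\mathcal O(r)$. The claim about rates follows from (14), because $\mathcal E_t/\langle Ax^t,x^t\rangle\in[1/\kappa,\kappa]$.

The bound on $\delta(g^t)$ is trivial if $R\ge\lambda_1$. Otherwise $K_R$ is finite, and Lemma 16 gives $I=\{1,\dots,d\}$ in (12). Thus $|g_j|\ge\tau$ for all $j$. By (12),
$$\|g_{I_>}\|^2\le R^2\|z\|^2\le R^2Q(z)/\lambda_1=R^3/\lambda_1 .$$
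Since $R^2=N(g)^2=\|g_{I_>}\|^2+k'\tau^2$, we get $k\tau^2\ge R^2(1-R/\lambda_1)$. Therefore
$$\delta(g)\ge\frac{d\tau^2}{R^2}\ge\frac dk\Big(1-\frac R{\lambda_1}\Big).$$

**(iii)** Here $t_0=0$, so Lemma 15 and (1) give $R\le Q_0+r\le L\sigma(x^0)k/d+r$. Substitute this into (ii) and use $\lambda_1\ge\mu$. ∎

## E Proof for Section 6

Let $S_T:=\sum_{t<T}\|\mathcal C(p^t)\|^2$. We have
$$\|e^{t+1}\|^2=\|p^t\|^2-\|\mathcal C(p^t)\|^2,\qquad\|p^t\|^2-\|e^t\|^2\le2\eta\langle p^t,g^t\rangle .$$
Summing and applying Cauchy–Schwarz gives $S_T^2\le4\eta^2\sum_{t<T}\|p^t\|^2\sum_{t<T}\|g^t\|^2$. That is,
$$\frac{S_T}{\sum_{t<T}\|p^t\|^2}\le\frac{4\eta^2\sum_{t<T}\|g^t\|^2}{S_T}. \tag{16}$$
Since each message has at most $k$ nonzero entries,
$$\Big\|\eta\sum_{t<T}g^t-e^T\Big\|_1=\Big\|\sum_{t<T}\mathcal C(p^t)\Big\|_1\le\sqrt{kTS_T}.$$
The sequence $e^t$ is bounded, because $\|e^{t+1}\|\le\sqrt{1-k/d}\,(\|e^t\|+\eta\|g^t\|)$. The hypothesis on $g^t$ therefore gives
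$$\liminf_T\frac{S_T}T\ge\frac{\eta^2}k\big(\|w\|_1-\varepsilon\sqrt d\,\|w\|\big)^2,\qquad\limsup_T\frac1T\sum_{t<T}\|g^t\|^2\le(1+\varepsilon)^2\|w\|^2 .$$
Substituting into (16) and multiplying by $d/k$ proves Theorem 12. ∎
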